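\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{High-precision shadow estimation from one Gaussian integral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chen, Li, and
Liu~\cite{CLL} that, for $\eps=O(d^{-12})$, measuring $O(\log(m)/\eps^2)$ copies
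of a $d$-dimensional mixed state yields a classical shadow which predicts any $m$
observables to accuracy $\eps$. We measure all the copies at once, using the
pretty good measurement for the Wishart ensemble. A linear change of variables
gives the Laplace transform of the outcome in closed form, and a Chernoff bound
finishes the proof. The argument needs no representation theory, purification,
sums over permutations, or median of estimates. It shows that
$\lceil 8L/\eps^2+2d\sqrt{L}/\eps\rceil$ copies suffice at every accuracy, where
$L=\log(2m/\delta)$ and $\delta$ is the failure probability. The theorem
therefore holds whenever $\eps=O(\sqrt{\log m}/d)$.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about how many copies of an unknown mixed state
$\rho\in\C^{d\times d}$ are needed to predict many of its expectation values.
Given observables $0\preceq O_1,\dots,O_m\preceq I$, we want all the numbers
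$\tr(O_i\rho)$ to within additive error $\eps$. In \emph{shadow
tomography}~\cite{Aar}, the measurement may depend on the observables. In the
\emph{classical shadows} problem~\cite{HKP} it may not: the copies are measured
first, and the predictions must be computed from the classical record alone.

For shadow tomography, $O(\log^2(m)/\eps^2)$ copies are now known to
suffice~\cite{JHL,GPSTW}, and $\Omega(\min\{\log m,d^2\}/\eps^2)$ are
necessary~\cite{Aar}. For classical shadows of general observables, the protocol
of~\cite{HKP} uses $O(d\log(m)/\eps^2)$ copies, and at constant accuracy a
polynomial dependence on $d$ cannot be avoided (see~\cite{GPS,Sve} for lower
bounds). Chen, Li, and Liu~\cite{CLL} discovered that this dependence disappears
at high accuracy: if $\eps=O(d^{-12})$, then
\begin{equation}\label{eq:rate}
n=O\Bigl(\frac{\log m}{\eps^2}\Bigr)
\end{equation}
copies are enough. They linearize Keyl's measurement around the maximally mixed
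state, and reduce to that case by a preliminary round of tomography and a
splitting map.

Later proofs go through unbiased estimators. Pelecanos, Spilecki, and
Wright~\cite{PSW} debiased Keyl's estimator and, by a long
representation-theoretic computation of its second moment,
extended~\eqref{eq:rate} to $\eps=O(1/d)$. Pelecanos, Spilecki, Tang, and
Wright~\cite{PSTW} reached the same range by composing the random purification
channel~\cite{TWZ} with a pure state estimator~\cite{Hay,GPS}. Their argument,
combined with an elementary treatment of that channel~\cite{GML,LT}, is the
simplest earlier proof that we know. The work closest to ours is that of Nayak and
Zhou~\cite{NZ} on low-rank tomography. They avoid representation theory by using a
Gaussian joint measurement, whose first two moments they compute from Isserlis's
pairing formula and identities for tensor permutations.

We observe that for a measurement of this last kind, the entire Laplace transform
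is easier to compute than the second moment. This has three consequences.
\begin{itemize}[leftmargin=*]
\item {\bf A short proof from first principles.} The only tools are the spectral
theorem, a linear substitution in an integral, and Markov's inequality. No result
from the works above is used.
\item {\bf One measurement and one matrix.} Exponential tails come directly, so
there are no batches and no medians. The shadow is a single Hermitian matrix.
\item {\bf A reason for the classical rate.} In any fixed basis, the diagonal of
our estimate is distributed exactly as a noisy version of the histogram that one
would get by measuring every copy in that basis.
\end{itemize}

\section{Our contributions}

Throughout, $\norm{\cdot}$ is the operator norm and logarithms are natural. We
prove the following.

\begin{theorem}\label{thm:main}
Let $m,d$ be positive integers, let $\eps,\delta\in(0,1)$, and put
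$L=\log(2m/\delta)$. There is a measurement on
\begin{equation}\label{eq:n}
n=\Bigl\lceil\frac{8L}{\eps^2}+\frac{2d\sqrt L}{\eps}\Bigr\rceil
\end{equation}
copies of an unknown state $\rho\in\C^{d\times d}$, depending only on $n$ and $d$,
which outputs a Hermitian matrix $\wh\rho$ with the following property. For any
fixed Hermitian $O_1,\dots,O_m$, with probability at least $1-\delta$,
\[
|\tr(O_i\wh\rho)-\tr(O_i\rho)|\le\eps\norm{O_i}\qquad\text{for all }i=1,\dots,m.
\]
In particular, if $\eps\le C\sqrt L/d$, then $n\le\lceil(8+2C)L/\eps^2\rceil$.
\end{theorem}

We make three remarks. First, this contains the main theorem
of~\cite[Theorem~2.1]{CLL}. Since $L\ge\log2$, the hypothesis $\eps=O(d^{-12})$
implies $\eps=O(\sqrt L/d)$. So~\eqref{eq:rate} holds for $m\ge2$, with $\delta$
any constant or any inverse polynomial in $m$. That theorem asks for a function
$F:\C^{d\times d}\to[0,1]$. We let $F(O)$ be the point of $[0,1]$ nearest to
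$\operatorname{Re}\tr(O\wh\rho)$, which cannot increase the error when
$0\preceq O\preceq I$. The case $m=1$ gives the more detailed version
in~\cite[Appendix~D]{CLL}, with $d^2$ stored real numbers in place of
$O(d^2\log(1/\delta))$.

Second, the range $\eps=O(\sqrt{\log m}/d)$ also contains the range $\eps=O(1/d)$
of~\cite{PSW,PSTW}. Taking a median multiplies the $d/\eps$ term by $L$,
whereas~\eqref{eq:n} pays only $\sqrt L$. On the other hand, those works give
refinements for low rank and for lower accuracy, and~\cite{PSTW} treats gate
complexity. We do not address these.

Third, what is new here is the analysis, specifically Lemma~\ref{lem:laplace}.
The measurement is essentially known. Pretty good measurements~\cite{HW} over
unitarily invariant ensembles were used for tomography by Haah et
al.~\cite{HHJWY}, and~\cite[Appendix~A]{PSTW} identifies the purification-based
algorithm as the pretty good measurement for the Hilbert--Schmidt measure. Ours is
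the Gaussian form of that measurement. It is a fixed-size version of the one
in~\cite{NZ}, where the estimator $(GG^\dagger-\ell I)/n$ appears with a random
$\ell$ in place of our $d$. Exponential tails for a related estimator also have a
precedent: \cite[Proposition~1.2]{PSTW26} proves a sub-gamma bound for rank-one
observables.

\section{Technical overview}

\noindent\textbf{Overview of~\cite{PSTW}.}
That proof has three parts. One constructs a channel which turns
$\rho^{\otimes n}$ into $n$ copies of a random purification of $\rho$. One then
computes the first two moments of a pure state estimator, using the symmetric
subspace, and traces out the purifying register. Finally, Chebyshev's inequality
gives constant success probability, which is amplified by a median. We replace
all three parts by one identity and a Chernoff bound.

\vspace{0.5em}\noindent\textbf{Tilting is rescaling.}
The outcome of our measurement is a matrix $G\in\C^{d\times d}$. Write
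$W=GG^\dagger$. The measurement operator is $e^{-\tr W}W^{\otimes n}$, normalized
on both sides by $S^{-1/2}$, where $S$ is its integral over $G$. To find
$\E e^{\tr(HW)}$ we must integrate $W^{\otimes n}$ against the tilted weight
$e^{-\tr((I-H)W)}$. The substitution $G\mapsto(I-H)^{-1/2}G$ removes the tilt, as
in the classical computation of the Wishart transform~\cite{Goo}. Because
$W^{\otimes n}$ is a tensor power, the rescaling comes out of the integral, and
what is left is $S$ again. It commutes with the rescaling, so it cancels against
the normalization. Thus, without ever computing $S$, we get
\begin{equation}\label{eq:laplace}
\E e^{\tr(HW)}=\det(I-H)^{-d}\,\bigl(\tr\bigl(\rho\,(I-H)^{-1}\bigr)\bigr)^n .
\end{equation}
The commutation is a standard consequence of unitary invariance. Girardi, Mele,
and Lami~\cite[Lemma~2]{GML} use it in a similar way to construct the
purification channel.

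\vspace{0.5em}\noindent\textbf{Why the rate is classical.}
The following reading of~\eqref{eq:laplace} explains the result, though the proof
does not need it. Fix $O$ with $\norm O\le1$ and work in its eigenbasis. Had we
known $O$, we could have measured each copy in this basis and obtained multinomial
counts $N_1,\dots,N_d$. For $H=\mathrm{diag}(h_1,\dots,h_d)$, the right side
of~\eqref{eq:laplace} equals $\E\prod_j(1-h_j)^{-(N_j+d)}$. So the diagonal of $W$
has the same law as a vector obtained by drawing the counts and then drawing
independent Gamma variables of shapes $N_j+d$. For $\wh\rho=(W-dI)/n$, the
prediction $\tr(O\wh\rho)$ is therefore distributed as the empirical mean of $n$
direct measurements of $O$, plus centered noise of variance at most
$(n+d^2)/n^2$. Once $n\ge d^2$, not knowing $O$ adds at most $2/n$ to the
variance.

The complete proof is in Appendices~\ref{sec:povm}--\ref{sec:analysis}.

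\section{Outlook}

We derived the high-precision theorem for classical shadows from an exact formula
for the law of one measurement. The proof evaluates~\eqref{eq:laplace} only along
lines $H=tO$, although the formula determines the joint law of all entries of
$\wh\rho$. It would be interesting to see whether it also shortens the proofs of
uniform guarantees, such as the relative error bound of~\cite{PSTW26}. Another
question is whether an equally short argument can give the sharper bounds
of~\cite{PSW,PSTW} for $n\ll d^2$, where the Gamma noise above dominates.

\appendix

\section{Gaussian Integrals and the Wishart POVM}\label{sec:povm}

All integrals are over $G\in\C^{d\times d}\cong\mathbb{R}^{2d^2}$ with Lebesgue
measure, and $W$ always stands for $GG^\dagger$. For a positive definite
$A\in\C^{d\times d}$, define operators on $(\C^d)^{\otimes n}$ by
\[
S(A)=\int e^{-\tr(AW)}\,W^{\otimes n}\dd G,\qquad S=S(I).
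\]
The integral converges because each entry of the integrand is a polynomial times
a Gaussian. The integrand is positive definite whenever $G$ is invertible, which
holds almost everywhere, so $S\succ0$.

\begin{definition}[Wishart POVM]\label{def:povm}
The Wishart POVM on $(\C^d)^{\otimes n}$ has outcomes $G\in\C^{d\times d}$ and
operator density
\[
M_G=e^{-\tr W}\,S^{-1/2}\,W^{\otimes n}\,S^{-1/2}.
\]
\end{definition}

\noindent This is a POVM, since $M_G\succeq0$ and
$\int M_G\dd G=S^{-1/2}SS^{-1/2}=I$. On input $\rho^{\otimes n}$, the outcome has
density $\tr(\rho^{\otimes n}M_G)$. All probabilities and expectations below refer
to this density.

\begin{algorithm}[h!]
\caption{Shadows for arbitrary states}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $n$ copies of a state $\rho\in\C^{d\times d}$
\State Apply the Wishart POVM to $\rho^{\otimes n}$ and call the outcome $G$
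\State \textbf{Output:} $\wh\rho=(GG^\dagger-dI)/n$
\end{algorithmic}
\end{algorithm}

\section{Basic Facts}

\begin{claim}\label{claim:commute}
If an operator $X$ commutes with $U^{\otimes n}$ for every unitary $U$, then it
commutes with $B^{\otimes n}$ for every positive definite $B$.
\end{claim}
\begin{proof}
Let $T=B^{\otimes n}$. For real $s$, the matrix $B^{is}$ is unitary, and
$(B^{is})^{\otimes n}=e^{is\log T}$, as one sees in a product eigenbasis. So $X$
commutes with $e^{is\log T}$ for all $s$. Differentiating at $s=0$ shows that $X$
commutes with $\log T$, and hence with $T$.
\end{proof}

\begin{claim}\label{claim:scalar}
For real $|x|\le1/2$, we have $-\log(1-x)\le x+x^2$ and $(1-x)^{-1}\le1+x+2x^2$.
\end{claim}
\begin{proof}
Expand both left sides in power series and use $\sum_{k\ge2}|x|^k\le2x^2$.
\end{proof}

\section{Analysis of the Estimator}\label{sec:analysis}

We first compute the Laplace transform of the outcome.

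\begin{lemma}\label{lem:laplace}
For every state $\rho$ and every Hermitian $H\prec I$,
\[
\E e^{\tr(HW)}=\det(I-H)^{-d}\,\bigl(\tr\bigl(\rho\,(I-H)^{-1}\bigr)\bigr)^n .
\]
\end{lemma}
\begin{proof}
Let $A\succ0$, and let $B\in\C^{d\times d}$ satisfy $B^\dagger AB=I$. Substitute
$G\mapsto BG$ in the integral $S(A)$. This replaces $W$ by $BWB^\dagger$, and
$\tr(AW)$ by $\tr W$. The substitution acts as $B$ on each of the $d$ columns of
$G$, so its real Jacobian is $|\det B|^{2d}=\det(A)^{-d}$. Hence
\begin{equation}\label{eq:sub}
S(A)=\det(A)^{-d}\,B^{\otimes n}\,S\,(B^\dagger)^{\otimes n}.
\end{equation}
Taking $A=I$ and $B=U$ unitary shows that $S$ commutes with every
$U^{\otimes n}$.

Now take $A=I-H$ and $B=A^{-1/2}$. By Claim~\ref{claim:commute}, $B^{\otimes n}$
commutes with $S$, and so with $S^{-1/2}$. Thus~\eqref{eq:sub} gives
\[
\int e^{\tr(HW)}M_G\dd G=S^{-1/2}\,S(A)\,S^{-1/2}
=\det(A)^{-d}\,(A^{-1})^{\otimes n}.
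\]
Multiply by $\rho^{\otimes n}$ and take the trace.
\end{proof}

\noindent The main theorem now follows by a Chernoff bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main}. By rescaling, it suffices to treat observables of
norm $1$. Fix such an $O$ and let
\[
Z=n\tr\bigl(O(\wh\rho-\rho)\bigr)=\tr(OW)-d\tr O-n\tr(O\rho).
\]
Let $0\le t\le1/2$. Applying Claim~\ref{claim:scalar} to the eigenvalues of $tO$,
and using $\tr(O^2)\le d$ and $\tr(\rho O^2)\le1$, we get
\begin{align*}
\det(I-tO)^{-d}&\le\exp\bigl(td\tr O+t^2d^2\bigr),\\
0<\tr\bigl(\rho\,(I-tO)^{-1}\bigr)&\le1+t\tr(O\rho)+2t^2
\le\exp\bigl(t\tr(O\rho)+2t^2\bigr).
\end{align*}
So Lemma~\ref{lem:laplace} with $H=tO$ yields $\E e^{tZ}\le e^{t^2(2n+d^2)}$.
Choose $t=n\eps/(4n+2d^2)$, which is at most $1/4$. By Markov's inequality,
\[
\Pr[Z\ge n\eps]\le\exp\bigl(t^2(2n+d^2)-tn\eps\bigr)
=\exp\Bigl(-\frac{n^2\eps^2}{8n+4d^2}\Bigr).
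\]
Write $a=8L/\eps^2$ and $b=2d\sqrt L/\eps$. Since $n\ge a+b$, we have
$n^2\ge an+b^2=(8n+4d^2)L/\eps^2$. The probability above is therefore at most
$e^{-L}=\delta/(2m)$. A union bound over the $2m$ observables $\pm O_i$ proves
the accuracy guarantee. Finally, if $\eps\le C\sqrt L/d$, then
$b\le2CL/\eps^2$, which gives the last assertion.
\end{proof}

\end{document}
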